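# On the Computational Limits of Multi-hop Reasoning Under Dense Linguistic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning over text tends to break down after two or three hops. We show that a constant limit of this kind can arise even when the text determines every answer. We use a version of the meaning–language model of Khashabi et al. (2019). False links occur at a constant rate, and true links are more likely by a polynomially small margin. Meanings have polynomially many words, distractor words are allowed, and queries name their concepts by sets of paraphrases.

We study the range in which exhaustive search recovers the meaning graph, but the signal is below the thresholds for spectral grounding and for grounding from the query. In this range, assuming the partite planted clique conjecture and excluding boundary cases, we determine exactly which pairs of fixed meaning graphs, with their queries, can be distinguished in polynomial time. They are the pairs that differ in the count of some tree from an explicit finite list. In particular, there is an explicit constant $d^*$ such that counting walks decides connectivity at fewer than $d^*$ hops, while at more than $d^*$ hops no polynomial-time algorithm beats guessing in the worst case.

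## 1 Introduction

Systems that combine facts from text lose accuracy within a few steps, an effect known as semantic drift (Fried et al., 2015; Jansen, 2018). Khashabi et al. (2019) asked whether this reflects a limit on all reasoning systems. They modeled language as a noisy, redundant image of a hidden graph of meanings, and argued that connectivity in that graph cannot be inferred beyond logarithmically many hops.

Their work leaves two questions. Can a limit on all systems occur at a *constant* number of hops, as it seems to in practice? And beyond connectivity, which questions can be answered at all?

We answer both for polynomial-time systems, in a regime where evidence is plentiful but each piece is weak. This regime has constant false-link rates and polynomial redundancy, whereas the earlier analysis took constant redundancy and comparatively rare false links. Our lower bounds assume the partite planted clique conjecture, and concern fixed meaning graphs surrounded by many distractor words.

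**Contributions.** The first two results apply below the grounding thresholds of §6 and exclude boundary cases.

**1. A Classification of Efficient Reasoning.** We give every tree-shaped pattern of facts a cost. Two fixed instances can be distinguished in polynomial time exactly when they contain different numbers of some pattern whose cost is below an explicit budget (Theorem 3).

**2. The Exact Hop Limit.** We determine the number of hops that polynomial-time algorithms can handle on bounded-degree meaning graphs. Counting walks attains it (Theorem 2).

**3. The Role of Grounding.** On bounded-degree graphs, exhaustive search handles any number of hops. So does a polynomial-time algorithm once either grounding threshold is crossed. These statements are unconditional (Theorem 1).

## 2 Overview of the Formalism

**(A) Model of language.** A hidden graph records relations between meanings, and each meaning is expressed by many words. For every pair of words, the reasoner receives two unreliable judgments: whether they are related, and whether they are synonymous.

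**(B) Model of reasoning.** A query points to a few meanings by listing some paraphrases of each. The reasoner must decide a property of the hidden graph, and may use any polynomial-time computation to do so.

### 2.1 Example

To decide whether a sparrow is an animal, one may follow *sparrow – bird – vertebrate – animal*. The query names the two ends. The two middle concepts are unnamed, and their words must be sought in the entire vocabulary. Our results charge one price for each named concept and another for each unnamed one. A chain can be detected efficiently when its total price is below the budget.

## 3 Related Work

The model and the connectivity problem come from Khashabi et al. (2019). We do not use their theorems.

Statistically, the model is a block model with some revealed labels. The thresholds for recovering its classes by exhaustive search and by convex programming are known (Chen et al., 2014; Chen and Xu, 2016). Our algorithms use standard tools: color coding (Alon et al., 1995) and walk counting (Hopkins and Steurer, 2017).

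The closest published reductions from planted clique test one planted community against a structureless null (Ma and Wu, 2015), or against a null with matching density (Bresler and Jiang, 2023). Their thresholds coincide with the points at which our trees on two and three unnamed vertices become affordable. We treat trees of all sizes, with structure under both hypotheses and with query words.

Our reduction borrows Gaussian rejection kernels and the planting of diagonal entries (Ma and Wu, 2015; Brennan et al., 2018, 2019). It also borrows the use of a linear map followed by compensating noise (Brennan and Bresler, 2020). Revealing the observation in adaptive rounds is inspired by the analysis of approximate message passing (Bayati and Montanari, 2011; Bolthausen, 2014).

Related lower bounds are known for restricted algorithms. Rush et al. (2023) compare two planted community models using low-degree polynomials, and Choi et al. (2026) treat planted thick paths in that framework. Montanari and Wein (2022) show that trees suffice among constant-degree estimators of a rank-one matrix. Baranwal (2026) bounds the value of depth for a particular message-passing classifier. To our knowledge, neither our hop threshold nor our classification has appeared before.

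## 4 The Meaning–Language Interface

The vocabulary has $N$ words. Throughout, we fix exponents with
$$0<2\alpha<\beta<1,\qquad 0\le\sigma<\beta,$$
and set
$$\mu=N^{-\alpha},\qquad \lambda=N^{\beta},\qquad s=\lceil N^{\sigma}\rceil .$$
These are the strength of one judgment, the redundancy, and the number of paraphrases per query concept.

### 4.1 Meaning-to-Language Mapping

An *instance* $\mathcal I=(G_M;m_1,\dots,m_q)$ consists of a simple graph $G_M$ on $n\le N/\lambda$ meanings and a list of $q$ query meanings. The number $q\ge0$ is fixed.

There are disjoint known sets $S_1,\dots,S_q$ of $s$ words each, and the words of $S_i$ have meaning $m_i$. All other words are *free*. Independently, each free word takes each meaning with probability $\theta=\lambda/N$. With the remaining probability it is a *distractor*, which has no synonyms or relations.

### 4.2 Noisy Relations and Similarities

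Fix $p_-,\varepsilon_-\in(0,1)$. For each pair of distinct words we draw two bits, all independently given the meanings.

- The relation bit $A^{(1)}_{xz}$ has mean $p_-+\mu$ if the meanings of $x,z$ are adjacent, and $p_-$ otherwise.
- The similarity bit $A^{(2)}_{xz}$ has mean $\varepsilon_-+\mu$ if $x,z$ share a meaning, and $\varepsilon_-$ otherwise.

The reasoner sees $A^{(1)},A^{(2)}$ and the sets $S_i$, and knows the parameters.

## 5 Hypothesis Testing Setup

Let $\mathbb P_{\mathcal I}$ be the law of the observation. The *advantage* of a test on two instances is
$$\big|\mathbb P_{\mathcal I}[\text{accept}]-\mathbb P_{\mathcal I'}[\text{accept}]\big|.$$
An instance is *fixed* if it does not depend on $N$. In the *$d$-connectivity problem*, $q=2$, and we must decide whether $m_1,m_2$ are within distance $d$ or lie in different components.

## 6 Main Results (Informal)

Define the prices of an unnamed and a named concept as
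$$c_0=1+2\alpha-2\beta,\qquad c_1=2\alpha-\sigma .$$
We call $c_0=0$ and $c_1=0$ the *grounding thresholds*. At the first, the signal $\mu\lambda$ of a meaning equals the spectral noise $\sqrt N$. At the second, the paraphrases provide a constant amount of evidence, $s\mu^2$, about each word.

A *pattern* is a tree of relation and similarity statements about named and unnamed concepts. Its *cost* is the sum of the prices of its vertices. The *budget* is $2\alpha$.

> **Theorem 1 (Possibility; Informal).** Suppose the meaning graph has bounded degree. If $c_0,c_1>0$, every pattern costing less than the budget can be approximately counted in polynomial time. Exhaustive search decides connectivity at any distance. If $c_0<0$ or $c_1<0$, so does a polynomial-time algorithm.

A chain of $d$ hops costs $2c_1+(d-1)c_0$. This equals the budget at
$$d^*=1+\frac{2(\sigma-\alpha)}{1+2\alpha-2\beta}.$$

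> **Theorem 2 (Hop Limit; Informal).** Let $c_0,c_1>0$. On bounded-degree graphs, $d$-connectivity is solvable in polynomial time for $d<d^*$. For $d>d^*$, under the partite planted clique conjecture, every polynomial-time test has vanishing advantage on a fixed pair of instances.

The same budget governs every other question about a fixed instance.

> **Theorem 3 (Classification; Informal).** Let $c_0,c_1>0$, suppose no pattern costs exactly $2\alpha$, and assume the partite planted clique conjecture. Two fixed instances can be distinguished in polynomial time if and only if their counts differ on a pattern of cost below $2\alpha$.

For example, a hexagon and two disjoint triangles have equal counts of all patterns without named vertices. Under these assumptions, and with no query words, an efficient reasoner therefore cannot decide whether a six-concept graph is connected. More generally, it sees no more than color refinement sees in the meaning graph, since color refinement determines tree counts (Dvořák, 2010).

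The lower bound splits the observation into a bounded number of message-passing rounds and a remainder. Planted clique hardness lets us replace the remainder by noise. We then show that the law of what is left depends, up to vanishing error, only on the affordable patterns. Formal statements and full proofs are in the supplement.

## 7 Numerical Illustration

Take $\alpha=0.2$ and $\beta=0.65$, so the budget is $0.4$ and an unnamed concept costs $0.1$. The theorems give the following limits, with the finite entries conditional on the conjecture.

| Paraphrase exponent $\sigma$ | 0 | 0.23 | 0.28 | 0.33 | 0.38 | 0.41 |
|---|---|---|---|---|---|---|
| Hops in polynomial time | 0 | 1 | 2 | 3 | 4 | any |
| Hops by exhaustive search | any | any | any | any | any | any |

## 8 Implications and Practical Lessons

Within this model, and under the conjecture, additional polynomial computation does not extend the hop limit. This includes completing a knowledge base offline from the same text.

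Better grounding does extend it. Multiplying the number of paraphrases by $N^{c_0/2}$ raises $d^*$ by one, until the grounding threshold is crossed and the limit disappears. Naming an intermediate concept also helps, because the two parts of the chain can then be tested separately. This supports the recommendation of Khashabi et al. to invest first in aligning words with meanings.

## 9 Conclusion

Under dense noise, below the grounding thresholds, and assuming partite planted clique hardness, efficient reasoning about a fixed meaning graph amounts to counting finitely many trees. A constant hop limit is one consequence. The boundary cases remain open, as do sparse linguistic graphs and lower bounds without distractors.

---

# Supplemental Material

## A Definitions: Patterns and the Hardness Assumption

**Notation.** Limits are taken as $N\to\infty$, and "whp" means with probability $1-o(1)$. Constants $C$ do not depend on $N$. The norm $\|\cdot\|$ is Euclidean or Frobenius. We put $c_i=c_1$ for all $i\ge1$.

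We use the following standard facts. The squared Hellinger distance $H^2=\int(\sqrt p-\sqrt{p'})^2$ is subadditive over products, and $d_{\rm TV}\le H$. For Gaussians with identity covariance, $H$ is at most the distance between the means.

> **Definition 4.** A *pattern* $F$ is a finite tree with at least one edge. Each edge has a layer in $\{1,2\}$, and each vertex $v$ has a type $i(v)\in\{0,\dots,q\}$. Its cost is $\sum_v c_{i(v)}$.
>
> The count $\hom(F,\mathcal I)$ is the number of maps from the vertices of $F$ to meanings that send layer-1 edges to adjacent meanings, layer-2 edges to equal meanings, and every vertex of type $i\ge1$ to $m_i$.

> **Conjecture 5 (Partite planted clique; Brennan and Bresler, 2020).** Take $kM$ vertices in $k$ known parts of size $M$. The null distribution is $G(kM,1/2)$. The planted distribution also chooses one uniform vertex per part and joins all chosen vertices. If $kM\to\infty$ and $\limsup \log k/\log(kM)<1/2$, every sequence of randomized polynomial-time tests has advantage $o(1)$.

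As is customary, we describe the reduction using real arithmetic and Gaussian samples, understood to be implemented to polynomially many digits.

## B Main Results (Formal)

All statements use the model and exponent ranges of §4.

### B.1 Possibility of Accurate Reasoning

> **Theorem 6 (formal statement of Theorem 1).** Fix $\Delta$. The following hold whp, uniformly over instances of maximum degree at most $\Delta$.
>
> (a) If $c_0,c_1>0$ and $F$ is a pattern of cost less than $2\alpha$, an algorithm using $O(N^2)$ arithmetic operations returns $(1+o(1))\hom(F,\mathcal I)+o(1)$.
>
> (b) Exhaustive search recovers $\mathcal I$ up to isomorphism.
>
> (c) If $c_0<0$ or $c_1<0$, a polynomial-time algorithm recovers the components containing the query meanings, together with the positions of those meanings.

### B.2 Limits of Connectivity Reasoning

> **Theorem 7 (formal statement of Theorem 2).** Let $c_0,c_1>0$, and fix integers $d\ge1$ and $\Delta\ge2$.
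>
> If $d<d^*$, then $d$-connectivity on graphs of maximum degree at most $\Delta$ is solvable in polynomial time with error $o(1)$.
>
> If $d>d^*$ and Conjecture 5 holds, there are two fixed instances of maximum degree at most two on which every polynomial-time test has advantage $o(1)$. The query meanings are at distance $d$ in one and disconnected in the other.

### B.3 Limits of General Reasoning

> **Theorem 8 (formal statement of Theorem 3).** Let $c_0,c_1>0$, and let $\mathcal I,\mathcal I'$ be fixed instances with the same $q$.
>
> (a) If $\hom(F,\mathcal I)\ne\hom(F,\mathcal I')$ for some pattern of cost less than $2\alpha$, a polynomial-time test has advantage $1-o(1)$.
>
> (b) If the counts agree for every pattern of cost at most $2\alpha$, and Conjecture 5 holds, every polynomial-time test has advantage $o(1)$.

## C Proofs: Possibility of Accurate Reasoning

In this section we condition on the meanings of the words. By Chernoff's bound, we may assume that each meaning has $(1+o(1))\lambda$ words. Subtracting $p_-$ and $\varepsilon_-$ from the two layers gives
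$$\bar A^{(l)}=\mu K^{(l)}+E^{(l)}.$$
Here $K^{(l)}$ indicates the true links. The entries of $E^{(1)},E^{(2)}$ on unordered pairs are independent and centered, with variance at most one.

Let $F$ be a tree with $e$ edges, each assigned a layer. Give its vertices disjoint sets of words $V_v$ and positive numbers $\ell_v$, and define
$$T=\frac1{\mu^{e}\prod_v\ell_v}\sum_{\phi\in\prod_vV_v}\ \prod_{uv\in E(F)}\bar A^{(l(uv))}_{\phi(u)\phi(v)}.$$
Summing from the leaves inward computes $T$ in $O(N^2)$ operations. Its mean is obtained by replacing $\bar A$ with $\mu K$.

> **Lemma 9.** If each $V_v$ contains at most $2\ell_v$ words of any one meaning, then
> $$\operatorname{Var}T\le C\sum_{\emptyset\ne J\subseteq E(F)}\mu^{-2|J|}\prod_{v\in V(J)}\frac{|V_v|}{\ell_v^2},$$
> where $V(J)$ is the set of endpoints of edges in $J$.

*Proof.* Expand the product, and let $J$ be the set of edges on which the noise term is chosen. The sets $V_v$ are disjoint, so the noise monomials indexed by $(J,\phi|_{V(J)})$ are orthogonal. Each has second moment at most one.

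Fix such an index with $J\neq\emptyset$. Order the vertices outside $V(J)$ so that each has a neighbor that is earlier or lies in $V(J)$. The edge to that neighbor carries a factor $K$, leaving at most $2(\Delta+1)\ell_v$ choices for $\phi(v)$. The coefficient of the monomial in $T$ is therefore at most $C\mu^{-|J|}\prod_{v\in V(J)}\ell_v^{-1}$. Squaring and summing gives the bound. ∎

> **Lemma 10 (Grounding).** Let $W$ be a set of words, determined by the hidden assignment, that consists of entire meanings and possibly some distractors. Suppose $\mu^2\lambda^2/|W|\ge N^\epsilon$ for a fixed $\epsilon>0$. Given $W$, its synonym classes can be found in polynomial time with failure probability $N^{-\omega(1)}$.

*Proof.* Fix an integer $f$ with $f\epsilon>2\alpha$, and let $R=\lceil\log^2N\rceil$. To compare $x,z\in W$, distribute the other words of $W$ independently among $fR$ blocks. Except with probability $N^{-\omega(1)}$, every block has $(1+o(1))\ell$ words of each meaning in $W$, where $\ell=\lambda/(fR)$.

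For each of $R$ disjoint groups of $f$ blocks, form $T$ for the similarity path from $\{x\}$ through those blocks to $\{z\}$. Take $\ell_v=1$ at the ends and $\ell_v=\ell$ inside. The mean is $1+o(1)$ if $x,z$ are synonyms, and zero otherwise.

In Lemma 9, each interior vertex contributes at most $\mu^2N^{-\epsilon+o(1)}$. A component of $J$ other than the whole path contains at least as many interior vertices of the path as it has edges, so it contributes $o(1)$. The whole path contributes at most $\mu^{-2}N^{-f\epsilon+o(1)}=o(1)$.

Thus comparing $T$ with $1/2$ errs with probability $o(1)$. The $R$ statistics use disjoint word pairs, so their majority errs with probability $e^{-\Omega(R)}$. Take a union bound over $x,z$. ∎

**Proof of Theorem 6(a).** Give each type-0 vertex its own predetermined block of $\lfloor N/(2|V(F)|)\rfloor$ free words, with $\ell_v=\theta|V_v|$. Give each vertex of type $i\ge1$ its own block of $\lfloor s/|V(F)|\rfloor$ words from $S_i$, with $\ell_v=|V_v|$. If such a vertex occurs, then $c_1<2\alpha$, so $s\to\infty$.

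Whp, every free block has $(1+o(1))\ell_v$ words of each meaning. The conditional mean of $T$ is then $(1+o(1))\hom(F,\mathcal I)$.

For both kinds of vertex, $|V_v|/\ell_v^2\le C\mu^2N^{c_{i(v)}}$. Each component $F'$ of $J$ has one more vertex than edges, so it contributes at most $CN^{\operatorname{cost}(F')-2\alpha}$ in Lemma 9. Prices are positive, so $\operatorname{cost}(F')\le\operatorname{cost}(F)<2\alpha$. Hence $\operatorname{Var}T=o(1)$, and Chebyshev's inequality applies. ∎

**Proof of Theorem 6(b).** Among partitions whose classes have size one or at least $\lambda/2$, maximize the sum of $\bar A^{(2)}_{xz}-\mu/2$ over pairs in a common class. The true partition, with distractors as singletons, is a candidate. By Hoeffding's inequality, a candidate that differs from it on $D$ pairs scores at least as well with probability at most $e^{-D\mu^2/2}$.

Call a word *settled* if its true and candidate classes share more than half of each. The two partitions agree on the settled words. At most $N^{2u}$ candidates have $u$ unsettled words: specify these words and a representative of each one's class, choosing a settled representative when possible.

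Every unsettled word lies in at least $\lambda/4$ differing pairs, so $D\ge u\lambda/8$. The failure probability is at most
$$\sum_{u\ge1}N^{2u}e^{-u\lambda\mu^2/16}=o(1),$$
because $\beta>2\alpha$.

Whp, the relation density between every two true classes is within $\mu/3$ of its mean. Thresholding therefore recovers $G_M$, and the sets $S_i$ locate the query meanings. ∎

**Proof of Theorem 6(c).** If $c_0<0$, apply Lemma 10 to the entire vocabulary and finish as in (b).

Suppose $c_1<0$, so that $s\mu^2$ is polynomially large. Let $S$ be a query set or a complete synonym class, with meaning $j$. By Hoeffding's inequality, thresholding each word's links to $S$ in the two layers identifies exactly the words whose meaning is $j$ or adjacent to $j$. The failure probability is $N^{-\omega(1)}$.

There are $O(\lambda)$ such words. Since $\beta>2\alpha$, Lemma 10 separates them into meanings. Start from the query sets and repeat with each newly found class, recovering edges as in (b). Until an error occurs, $S$ is one of at most $n+q$ sets determined by the hidden assignment. A union bound finishes the proof. ∎

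## D Proofs: Limitations of Connectivity Reasoning

We derive Theorem 7 from Theorem 8, which is proved in §E.

**Proof of Theorem 7.** Suppose $d<d^*$. For $1\le j\le d$, consider the relation path of length $j$ with end types 1 and 2 and interior type 0. It costs $2c_1+(j-1)c_0<2\alpha$ and counts walks from $m_1$ to $m_2$. A single similarity edge, of cost $2c_1$, covers the case $m_1=m_2$. Estimate these counts by Theorem 6(a), and accept if any estimate exceeds $1/2$.

Suppose $d>d^*$. Let $G_M$ consist of disjoint paths $a_0\cdots a_d$ and $b_0\cdots b_d$, and set
$$\mathcal I=(G_M;a_0,a_d),\qquad \mathcal I'=(G_M;a_0,b_d).$$
Forgetting either query meaning makes the instances isomorphic. Their counts therefore agree on every pattern that omits type 1 or type 2.

A pattern containing both types has count zero in $\mathcal I'$. Suppose its count in $\mathcal I$ is positive, and choose a closest pair of vertices of types 1 and 2. The path between them has at least $d$ edges, and its interior vertices have type 0. The pattern thus costs at least $2c_1+(d-1)c_0>2\alpha$. Theorem 8(b) now applies. ∎

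## E Proofs: Limitations of General Reasoning

From here on, the instances are fixed and $c_0,c_1>0$.

### E.1 Main Argument

Let $U\in\{0,1\}^{N\times n}$ record the meanings of the words, with zero rows for distractors. Let $B_1$ be the adjacency matrix of $G_M$, and let $B_2=I$. For $N\times n$ matrices, define
$$[P,Q]=(PB_1Q^\top,\ PB_2Q^\top)\in\mathbb R^{N\times2N}.$$
Let $\operatorname{sym}$ add its transpose to each of the two square blocks. Then
$$\|[P,Q]\|\le C\|P\|\|Q\|,\qquad \operatorname{sym}[P,Q]=\operatorname{sym}[Q,P].$$

**A Gaussian observation.** Fix an integer $L>2/c_0$. Let $Z_0,\dots,Z_L$ be independent $N\times2N$ matrices of standard Gaussians. For a large constant $C_0$, put $\nu=C_0\mu$ and
$$Y=\operatorname{sym}\Big(\nu[U,U]+\sum_{r=0}^LZ_r\Big).$$

An efficient randomized map $\Gamma$, which does not depend on the instance, turns $Y$ into a sample of $\mathbb P_{\mathcal I}$. In the first block, threshold each entry above the diagonal so that a mean-zero entry gives 1 with probability $p_-$. A true link then gives 1 with probability $p_-+\mu'$, where $\mu'\ge\mu$ if $C_0$ is large enough. Keep the bit with probability $\mu/\mu'$, and otherwise redraw it from $\mathrm{Bern}(p_-)$. Treat the second block in the same way, using $\varepsilon_-$.

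**The transcript.** Set $\Pi_{-1}=0$ and define recursively
$$\Pi_r=\mathbb E[U\mid X_0,\dots,X_{r-1}],\qquad D_r=\Pi_r-\Pi_{r-1},\qquad X_r=2\nu[U,D_r]+Z_r .$$
We call $(X_0,\dots,X_{L-1})$ the *transcript*. Each $D_r$ is a function of earlier rounds, so the likelihood factors over the rows of $U$. These rows therefore remain independent under every posterior.

Here is the update in round $r$. Write $\pi_x$ for row $x$ of $\Pi_r$, viewed as a function on meanings. Products and exponentials of such functions are taken pointwise. For a column $t=(z,l)$ and a vector $y\in\mathbb R^{2N}$, define the functions
$$a_t=2\nu B_l(D_r)_z,\qquad w(y)=\sum_t y_ta_t-\frac12\sum_ta_t^2 .\tag{1}$$
Row $x$ of $X_r$ has mean $(a_t(j))_t$ if $x$ has meaning $j$, and mean zero if $x$ is a distractor. Given the earlier rounds, the rows of $X_r$ are independent. Row $x$ has density
$$\Lambda_x(y)=1+\sum_j\pi_x(j)\big(e^{w(y)(j)}-1\big)\tag{2}$$
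relative to a standard Gaussian. On observing that this row equals $y$, Bayes' rule gives
$$\pi_x\ \longleftarrow\ \pi_xe^{w(y)}/\Lambda_x(y).\tag{3}$$
In particular, one can sample a transcript and compute its posteriors in polynomial time.

**Removing the remainder.** Put
$$Q=\sum_{r<L}X_r-\nu[\Pi_L,\Pi_L],\qquad \bar U=U-\Pi_L,$$
and define
$$Y^1=\operatorname{sym}\big(Q+\nu[\bar U,\bar U]+Z_L\big),\qquad Y^0=\operatorname{sym}(Q+Z_L).$$

> **Lemma 11.** Whp, all entries in the free rows of $\Pi_L$ are at most $2\theta$. Moreover, $d_{\rm TV}(Y,Y^1)=o(1)$.

> **Lemma 12.** Under Conjecture 5, every polynomial-time test has advantage $o(1)$ between $Y^1$ and $Y^0$.

> **Lemma 13.** If $\mathcal I,\mathcal I'$ have equal counts for all patterns of cost at most $2\alpha$, then $d_{\rm TV}(Y^0_{\mathcal I},Y^0_{\mathcal I'})=o(1)$.

**Proof of Theorem 8.** Part (a) follows by rounding the estimate of Theorem 6(a). For (b), compose the given test with $\Gamma$. By the three lemmas, its acceptance probability changes by $o(1)$ at each step of the sequence
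$$Y_{\mathcal I},\quad Y^1_{\mathcal I},\quad Y^0_{\mathcal I},\quad Y^0_{\mathcal I'},\quad Y^1_{\mathcal I'},\quad Y_{\mathcal I'}.\qquad∎$$

### E.2 Auxiliary Lemmas and Proofs

**Proof of Lemma 11.** In round $r$, every vector $(a_t(j))_t$ has length at most $\eta_r=C\nu\|D_r\|$. Initially $\|D_0\|^2\le nN\theta^2+qs$, so
$$\eta_0^2\le C(N^{-c_0}+N^{-c_1}).$$

The noise $Z_r$ is independent of the earlier rounds. Whp, for all $r,x,j$, the inner product of its row $x$ with $(a_t(j))_t$ is at most $\eta_r\log N$ in absolute value. While $\eta_r\le1$, this gives $\|w\|_\infty\le2\eta_r\log N$ on every observed row. Update (3) then multiplies each entry by a factor between $e^{-4\eta_r\log N}$ and $e^{4\eta_r\log N}$.

Query rows never change. By induction over the $L$ rounds, the $\eta_r$ stay polynomially small, the free entries stay below $2\theta$, and
$$\|D_{r+1}\|^2\le CN\theta^2\eta_r^2\log^2N\le CN^{-c_0}\log^2N\,\|D_r\|^2 .$$
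Hence $\|D_L\|^2\le N^{1-Lc_0+o(1)}$ whp.

Expanding $[\bar U,\bar U]$ and using $\sum_{r<L}D_r=\Pi_{L-1}$ gives
$$Y^1=\operatorname{sym}\Big(\nu[U,U]-2\nu[U,D_L]+\sum_{r=0}^LZ_r\Big).$$
Since $\|U\|^2\le N$ and $Lc_0>2$, the term $2\nu[U,D_L]$ has norm $o(1)$ whp. Given $U,Z_0,\dots,Z_{L-1}$, it is a deterministic shift of $Z_L$. Deleting it therefore changes the law by $o(1)$. ∎

**Proof of Lemma 12.** Since $c_0>0$ and $\alpha>0$, we can choose
$$\beta-\alpha<\kappa<\min(\beta,1/2).$$
Take a partite clique input with $k=\lceil N^\kappa\rceil$ and $M=\lfloor N/(4k)\rfloor$. Conjecture 5 applies to these sizes, and $k/M\to0$. We map the planted distribution to $Y^1$ and the null distribution to $Y^0$, each within $o(1)$ in total variation.

*Step 1: add loops.* Enlarge each part to $4M$ vertices, using fair coins for the new edges. Independently for each part, draw $h\sim1+\mathrm{Bin}(4M-1,1/2)$. Whp, $h\ge M$ in every part. Put loops on the $M$ old vertices and on $h-M$ new ones, and then permute the part uniformly. Keep one bit for each possible loop and each pair of vertices in distinct parts.

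Up to the $o(1)$ failure event, the planted case now has ones on all pairs and loops of the clique, and independent fair bits elsewhere. In the null case the edges are fair and independent of the loops. The loops of one part have likelihood ratio $h/(2M)$ against fair bits, and hence $\chi^2$-divergence $1/(4M)$. Over all parts the divergence is $(1+1/(4M))^k-1=o(1)$.

*Step 2: convert bits to Gaussians.* Let $b=1/\log N$, and let $\varphi$ be the standard normal density. Replace each 1 by a sample of $\mathcal N(b,1)$. Replace each 0, using rejection sampling, by a sample with density proportional to $(2\varphi(t)-\varphi(t-b))_+$.

The discarded negative part has mass at most $\mathbb P[\mathcal N(0,1)>(\log2)/b-b/2]=N^{-\omega(1)}$. A fair bit thus becomes a standard Gaussian up to error $N^{-\omega(1)}$.

Collect the results in a vector $\xi$. Arrange them in a symmetric matrix $\Xi$, with zeros at the off-diagonal positions within parts. Up to total error $o(1)$, the vector $\xi$ is standard Gaussian in the null case. In the planted case, given the clique's indicator vector $v$, it is Gaussian with identity covariance and $\mathbb E\,\Xi=b\,vv^\top$.

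*Step 3: let the clique select the meanings.* Sample a transcript independently of the input. Compute $\Pi_L$ and $Q$, and discard the assignment used in the sampling.

Divide the words into $k$ groups of size at most $\lceil N/k\rceil$, one group per part. For each vertex $a$ of the enlarged graph, draw an independent posterior sample $U^a$ of the rows in its group. For each meaning $j$, let $R_j$ be the $N\times4kM$ matrix with
$$R_j(x,a)=U^a_{xj}-(\Pi_L)_{xj}$$
when $x$ is in the group of $a$, and with zeros elsewhere.

In the planted case, assemble $U$ from the samples belonging to the clique vertices. The posterior has independent rows, and the clique is independent of the samples. So $U$ and the transcript have the joint law of §E.1. Also, $R_jv$ is column $j$ of $\bar U$.

We use the matrix Bernstein inequality in the following form (Tropp, 2012). Suppose a $d_1\times d_2$ matrix $R$ has independent centered entries bounded by one in absolute value, and its variances sum to at most $\varsigma$ in every row and column. Then
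$$\mathbb P[\|R\|_{\rm op}\ge t]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\varsigma+t/3}\Big).$$
On the event of Lemma 11, we may take $\varsigma=4\lambda/k$. Since $\lambda/k$ is polynomially large, whp $\|R_j\|_{\rm op}^2\le(\lambda/k)\log^2N$ for all $j$.

*Step 4: produce the remainder.* Define the linear map
$$\Psi\xi=\frac\nu b\Big(\sum_{j,j'}(B_l)_{jj'}\,R_j\Xi R_{j'}^\top\Big)_{l=1,2}.$$
Whp, its operator norm is at most $N^{\beta-\alpha-\kappa+o(1)}=o(1)$. Abort if the norm exceeds $1/2$. Otherwise, take a fresh standard Gaussian $g$ and form
$$X=\Psi\xi+(I-\Psi\Psi^*)^{1/2}g .$$

Condition on the transcript, the posterior samples and the clique if there is one. Up to the errors already counted, $X$ is Gaussian with identity covariance. Its mean is zero in the null case and $\nu[\bar U,\bar U]$ in the planted case. Thus $\operatorname{sym}(Q+X)$ has the required two laws. ∎

It remains to compare the two instances. We do so with a norm that charges a function for the cost of the trees needed to express it.

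Assume the hypothesis of Lemma 13. Let $V$ be the disjoint union of the two sets of meanings. Let $B_1$ now be the adjacency matrix of the disjoint union, and let $B_2=I$. Put $e_0=\mathbf 1$, and for $i\ge1$ let $e_i$ be the indicator of $\{m_i,m_i'\}$. For $f\in\mathbb R^V$, set
$$\tau(f)=\sum_{j\in G_M}f(j)-\sum_{j\in G_M'}f(j).$$

Only finitely many costs lie below any given bound. We can therefore fix $\delta\in(0,1/2)$ such that every pattern of cost greater than $2\alpha$ satisfies $(1-2\delta)\operatorname{cost}(F)\ge2\alpha$. Put
$$\omega_i=N^{(1-\delta)c_i/2}.$$
Take $N$ large enough that $|V|\le N^{\delta c_i/2}\le\omega_i$ for all $i$.

A *rooted pattern* is defined like a pattern, except that one vertex, the root, has no type. For such an $F$, let $f_F(j)$ count the maps into $V$ that respect the edges, send the root to $j$, and send each vertex of type $i\geq1$ into $\{m_i,m_i'\}$. Let $\omega(F)$ be the product of $\omega_{i(v)}$ over the non-root vertices.

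The *atoms* are the functions $f_F/\omega(F)$ and the functions $\mu g$ with $\|g\|_\infty\le1$. Let $\|f\|_*$ be the infimum of the sum of absolute coefficients over all expressions of $f$ as a finite linear combination of atoms.

> **Lemma 14.** The quantity $\|\cdot\|_*$ is a norm, and for all $f,g,i,l$:
>
> (i) $\|f\|_\infty\le\|f\|_*\le\|f\|_\infty/\mu$;
>
> (ii) $\|fg\|_*\le\|f\|_*\|g\|_*$;
>
> (iii) $\|B_le_i\|_*\le\omega_i$ and $\|B_l(e_if)\|_*\le\omega_i\|f\|_*$;
>
> (iv) $|\tau(e_if)|\le\mu\omega_i\|f\|_*$.

*Proof.* Every atom is bounded by one, because $f_F\le|V|^{|V(F)|-1}\le\omega(F)$. This gives the first inequality in (i), and the atoms $\mu g$ give the second. It follows that $\|\cdot\|_*$ is a norm. It suffices to check the other claims on atoms.

For (ii), identifying the roots of two patterns multiplies both their functions and their weights. The product of an atom $\mu g$ with any atom is again an atom of that kind.

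For (iii), $B_le_i$ is the function of a single rooted edge. The function $B_l(e_if_F)$ arises by giving the root of $F$ type $i$ and attaching a new root by a layer-$l$ edge. This multiplies the weight by $\omega_i$. For an atom $\mu g$, use $\|B_l(e_ig)\|_\infty\le|V|\le\omega_i$.

For (iv), an atom $\mu g$ contributes at most $\mu|V|\le\mu\omega_i$. For a tree atom, let $F^i$ be the pattern obtained by giving the root type $i$. Then
$$\tau(e_if_F)=\hom(F^i,\mathcal I)-\hom(F^i,\mathcal I').$$
This vanishes unless $F^i$ costs more than $2\alpha$. In that case
$$\frac{|\tau(e_if_F)|}{\omega(F)}\le\omega_i\prod_{v\in F^i}\frac{|V|}{\omega_{i(v)}}\le\omega_iN^{-(1-2\delta)\operatorname{cost}(F^i)/2}\le\mu\omega_i .\qquad∎$$

**Proof of Lemma 13.** Generate a transcript under $\mathcal I$, and run the updates (1)–(3) of *both* instances on it. Concatenating their values makes $\pi_x$, $a_t$ and $w(y)$ functions on $V$. Write $\Lambda_x,\Lambda_x'$ for the two densities in (2).

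For a free word, put $i(x)=0$ and $\theta_x=\theta$. For $x\in S_i$, put $i(x)=i$ and $\theta_x=1$. Define
$$u_x=\mu\theta_x\omega_{i(x)},\qquad \zeta^2=\sum_xu_x^2\le N^{-\delta c_0}+2qN^{-\delta c_1}.$$
Thus $\zeta$ is polynomially small.

Call a history *regular* if, at every time so far, each word satisfies
$$\pi_x=\theta_xe_{i(x)}(1+f_x)\quad\text{with}\quad\|f_x\|_*\le1 .$$
Initially $f_x=0$ for every word, and this remains true for query words. On a regular history, Lemma 14 gives, for every $f$,
$$\|\nu B_l\pi_x\|_*\le Cu_x,\qquad |\tau(\pi_xf)|\le2u_x\|f\|_* .\tag{4}$$
Applying the first bound at two consecutive times yields
$$\sum_t\|a_t\|_*^2\le C\zeta^2.\tag{5}$$
The second bound and (2) yield
$$|\Lambda_x(y)-\Lambda_x'(y)|\le2u_x\|e^{w(y)}-1\|_*\le2u_x\big(e^{\|w(y)\|_*}-1\big).\tag{6}$$

By John's theorem, every norm on $\mathbb R^V$ is within a factor $\sqrt{|V|}$ of a Euclidean norm. Take an orthonormal basis for such a Euclidean norm. For standard Gaussian $y$, each coordinate of $\sum_ty_ta_t$ has variance at most $C\zeta^2$ by (5). Since $|V|$ is fixed,
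$$\mathbb P\Big[\Big\|\sum_ty_ta_t\Big\|_*>h\zeta\Big]\le Ce^{-h^2/C}\qquad(h>0).\tag{7}$$

*Step 1: the history stays regular whp.* Suppose it is regular before a given round. An observed row is Gaussian noise plus a mean, which is zero or $(a_t(j))_t$. By (5) and Lemma 14(i)–(ii), the mean and the quadratic term in (1) together contribute at most $C\zeta^2$ to $\|w\|_*$. By (7), whp every observed row therefore satisfies
$$\eta:=\|e^w-1\|_*\le C\zeta\log N .$$

For a free word $x$, let $P\in\mathbb R^V$ equal $\Lambda_x$ on $G_M$ and $\Lambda_x'$ on $G_M'$. Then
$$P-1=(\Lambda_x-1)\mathbf 1+(\Lambda_x'-\Lambda_x)\mathbf 1_{G_M'}.$$
Equation (2) gives $|\Lambda_x-1|\le C\theta\eta$. Lemma 14 gives $\|\mathbf 1\|_*=\|B_2e_0\|_*\le\omega_0$ and $\|\mathbf 1_{G_M'}\|_*\le1/\mu$. Together with (6), these imply
$$\|P-1\|_*\le C\theta\omega_0\eta\le C\eta,$$
where the last step uses $\theta\omega_0\le N^{\alpha-1/2}\le1$. A geometric series now gives $\|P^{-1}-1\|_*\le C\eta$.

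Update (3) replaces $1+f_x$ by $(1+f_x)e^wP^{-1}$. It therefore increases $\|f_x\|_*$ by at most $C\zeta\log N$. As $L$ is constant, the history is whp regular through time $L$.

*Step 2: the transcripts are close.* Fix a regular history, and compare the two conditional laws of the next round, row by row.

For a free word, both densities in (2) are at least $1-2|V|\theta\ge1/2$. With $y$ standard Gaussian, (6) gives
$$H^2\le\mathbb E\big(\Lambda_x(y)-\Lambda_x'(y)\big)^2\le4u_x^2\,\mathbb E\,e^{2\|w(y)\|_*}\le Cu_x^2 .$$
The last inequality follows from (5) and (7).

For a query word, the two laws are Gaussians whose means differ by $(\tau(\pi_xa_t))_t$. By (4) and (5), again $H^2\le Cu_x^2$.

Summing over rows, the conditional laws are within $C\zeta$ in total variation. Couple the two transcripts one round at a time. By Step 1, they agree with probability at least $1-CL\zeta-o(1)$.

*Step 3: the outputs are close.* On a common regular transcript, $Q_{\mathcal I}$ and $Q_{\mathcal I'}$ differ only in the term $\nu[\Pi_L,\Pi_L]$. By (4), their difference at entry $(x,(z,l))$ has absolute value
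$$|\tau(\pi_x\cdot\nu B_l\pi_z)|\le Cu_xu_z .$$
Hence $\|Q_{\mathcal I}-Q_{\mathcal I'}\|\le C\zeta^2$. After the independent noise $Z_L$ is added, the two conditional laws are within $C\zeta^2$ in total variation. Together with Step 2, this proves $d_{\rm TV}(Y^0_{\mathcal I},Y^0_{\mathcal I'})=o(1)$. ∎
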